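# A Short Convergence Proof for an Alternating Minimization Algorithm in Poisson Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Ng and Bai restore blurred images with Poisson noise by alternating minimization of a penalized total variation model. Their main theorem states that, for fixed positive penalty parameters and under a null space condition, the iterates converge to a minimizer of that model. We give a short, self-contained proof. Completing one square turns the algorithm into a proximal iteration for a single convex function. One inequality, applied at a cluster point, then gives both convergence and optimality. No nonexpansive operators, subdifferentials or series are used, and a minimizer need not be known to exist. A brief additional argument removes the null space condition.

**Keywords** Poisson noise · Alternating minimization algorithm · Total variation · Proximal point method

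**Mathematics Subject Classification** 65K05 · 68U10 · 90C25

## 1 Introduction

Images formed by counting photons, as in astronomy and emission tomography, suffer from both blur and Poisson noise. The usual description of the data is

$$g=\mathrm{Poisson}(Af+c\mathbf e),$$

where $f\in\mathbb R^n$ is the unknown image, $g\in\mathbb R^n_+$ holds the counts, $A\in\mathbb R^{n\times n}$ models the blur, $c\ge0$ is the background level, and $\mathbf e=(1,\dots,1)^T$. Combining the negative log-likelihood $\varphi(u)=\mathbf e^Tu-g^T\log u$ with total variation (TV) regularization [14, 19] leads to

$$\min_{f\ge0}\ \alpha\varphi(Af+c\mathbf e)+\sum_{i=1}^n\|D_if\|. \tag{1.1}$$

Here $\alpha>0$, and $D_if\in\mathbb R^2$ is the discrete gradient at pixel $i$. We write $D\in\mathbb R^{2n\times n}$ for the matrix with blocks $D_i$.

Figueiredo and Bioucas-Dias [11] and Setzer et al. [20] solved this type of problem by multiplier methods. Zhang, Ng and Bai [22] used a quadratic penalty, as Wang et al. [21] had done for Gaussian noise. With auxiliary variables $v=(u,z,w)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^{2n}$ and fixed $\beta_1,\beta_2,\beta_3>0$, their objective is

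$$\mathcal Q(v,f):=\alpha\varphi(u)+\delta_{\mathbb R^n_+}(z)+\sum_{i=1}^n\|w_i\|+q(v,f), \tag{1.2}$$

$$q(v,f):=\beta_1\|u-Af-c\mathbf e\|^2+\beta_2\|w-Df\|^2+\beta_3\|z-f\|^2 .$$

They minimize over $f$ and $v$ in turn. Their main result [22, Theorem 4.2] says that the iterates converge to a minimizer of $\mathcal Q$ if $\mathrm{Ker}(A)\cap\mathrm{Ker}(D)=\{0\}$. Its proof uses four lemmas and a fixed point theorem of Opial type [17].

After a rescaling, the result also follows from general theory. Acker and Prestel [1] and Bauschke et al. [5] studied alternating proximal steps, and Combettes and Wajs [9] studied forward-backward splitting. The most direct complete arguments we know follow the pattern of Csiszár and Tusnády [10]. Bai et al. [2] gave one for TV deblurring with Gaussian noise, and Banert [3] gave one for two general convex functions. These arguments prove an inequality for each block and combine the two. They then compare the iterates with a minimizer to show that the objective values converge, and finally turn to the iterates themselves.

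Our proof shortens both halves of this pattern. We eliminate $f$ at the outset, so that only one block needs an estimate. We then compare the iterates with one of their own cluster points. Convergence of $f^k$ comes first, and optimality follows by taking a limit in the same inequality.

The individual ideas have precedents. The conversion of a quadratic block into a semidefinite proximal term is the Schur complement device of Li, Sun and Toh [16]; see [15] for recent work on such proximal steps. Lemma 4.1 is the classical proximal point estimate [12], with its usual proof. As a statement about alternating minimization, it is a case of [3, (14)]; see also [13, Lemma 1]. Comparing iterates with points that are merely better than they are, and not known to be optimal, appears in [7, 8]. Our contribution is to combine these ideas so that the other steps of the known proofs become unnecessary.

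Section 2 fixes notation, and Sect. 3 recalls the algorithm and completes the square. The theorem is proved in Sect. 4. Section 5 compares the proof with earlier ones, and Sect. 6 concludes.

## 2 Preliminaries

The Euclidean norm is $\|\cdot\|$. For a symmetric positive definite matrix $M$, put $\langle a,b\rangle_M:=a^TMb$ and $\|a\|_M^2:=\langle a,a\rangle_M$. The function $\delta_{\mathbb R^n_+}$ equals $0$ on the nonnegative orthant and $+\infty$ elsewhere.

The precise meaning of the data term is $\varphi(u)=\sum_i\varphi_i(u_i)$, where

$$\varphi_i(s):=\begin{cases}s-g_i\log s,& s>0,\\ 0,& s=0\text{ and }g_i=0,\\ +\infty,&\text{otherwise.}\end{cases}$$

The middle line is the convention $0\log0=0$, which allows zero counts. Each $\varphi_i$ is convex, lower semicontinuous and bounded below, and tends to $+\infty$ as $|s|\to\infty$. In particular, $\mathcal Q$ is proper, jointly convex and lower semicontinuous.

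## 3 The Alternating Minimization Algorithm

**Algorithm 1** ([22]). Choose $v^0=(u^0,z^0,w^0)$. For $k=0,1,\dots$, set

$$f^{k+1}:=\arg\min_f\, q(v^k,f),\qquad v^{k+1}:=\arg\min_v\,\mathcal Q(v,f^{k+1}).$$

For every $f$, the function $\mathcal Q(\cdot,f)$ is proper, lower semicontinuous and strongly convex, so it has exactly one minimizer.

The function $q(v,\cdot)$ is a quadratic with Hessian $2M$, where $M:=\beta_1A^TA+\beta_2D^TD+\beta_3I$ is positive definite. Its minimizer is

$$L(v):=M^{-1}\big(\beta_1A^T(u-c\mathbf e)+\beta_2D^Tw+\beta_3z\big).$$

Thus $f^{k+1}=L(v^k)$. Completing the square in $f$ gives

$$\mathcal Q(v,f)=E(v)+\|f-L(v)\|_M^2,\qquad\text{where } E(v):=\mathcal Q(v,L(v)). \tag{3.1}$$

Since $L$ is affine, $E$ is convex and lower semicontinuous. Also, $E(v^k)\le\mathcal Q(v^k,f^k)<+\infty$ for $k\ge1$.

**Remark 3.1** The minimization of $\mathcal Q(\cdot,f)$ separates in $u$, $z$ and $w$, which gives Steps 2–4 of [22, Algorithm 1]. With $y:=Af+(c-\frac{\alpha}{2\beta_1})\mathbf e$, its solution is

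$$u_i=\tfrac12\Big(y_i+\sqrt{y_i^2+2\alpha g_i/\beta_1}\Big),\quad z_i=\max\{f_i,0\},\quad w_i=\max\Big\{\|D_if\|-\tfrac1{2\beta_2},0\Big\}\frac{D_if}{\|D_if\|},$$

where $w_i=0$ if $D_if=0$. The convergence proof does not use these formulas.

## 4 Convergence Analysis

Throughout this section, $\{(v^k,f^k)\}$ is generated by Algorithm 1. We need one inequality and one bound.

**Lemma 4.1** *For every $k\ge1$ and every $v$,*

$$E(v^k)+\|f^{k+1}-L(v)\|_M^2\le E(v)+\|f^k-L(v)\|_M^2. \tag{4.1}$$

*Proof* We may assume $E(v)<+\infty$. Put $a:=f^k-f^{k+1}$ and $b:=L(v)-f^{k+1}$. For $0<t\le1$, the point $v_t:=(1-t)v^k+tv$ satisfies $f^k-L(v_t)=a-tb$. Since $\mathcal Q(v^k,f^k)\le\mathcal Q(v_t,f^k)$, identity (3.1) and the convexity of $E$ give

$$E(v^k)+\|a\|_M^2\le(1-t)E(v^k)+tE(v)+\|a-tb\|_M^2 .$$

Expand the square, cancel, divide by $t$ and let $t\downarrow0$. The result is

$$E(v^k)-E(v)\le-2\langle a,b\rangle_M\le\|a-b\|_M^2-\|b\|_M^2,$$

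which is (4.1). □

**Lemma 4.2** *On any set $\{\mathcal Q\le\gamma\}$ with $\gamma\in\mathbb R$, the quantities $u$, $w$, $z-f$, $Af$ and $Df$ are bounded. If $\mathrm{Ker}(A)\cap\mathrm{Ker}(D)=\{0\}$, the set itself is bounded.*

*Proof* Every term of $\mathcal Q$ is bounded below, so on this set every term is also bounded above. Hence $u$, $w$, $u-Af$, $w-Df$ and $z-f$ are bounded, and so are $Af$ and $Df$. If the linear map $f\mapsto(Af,Df)$ is injective, then $f$ is bounded, and therefore $z$ is too. □

We can now prove [22, Theorem 4.2].

**Theorem 4.1** *Let $g\in\mathbb R^n_+$ and $\alpha,\beta_1,\beta_2,\beta_3>0$ be fixed, and assume $\mathrm{Ker}(A)\cap\mathrm{Ker}(D)=\{0\}$. Then, from every starting point $v^0$, the iterates $(v^k,f^k)$ of Algorithm 1 converge to a minimizer of $\mathcal Q$.*

*Proof* Neither step of the algorithm increases $\mathcal Q$, so $E(v^k)=\mathcal Q(v^k,f^{k+1})$ is nonincreasing for $k\ge1$. By Lemma 4.2, $\{v^k\}$ is bounded. Let $v^*$ be any cluster point, and put $f^*:=L(v^*)$. Lower semicontinuity gives $E(v^*)\le E(v^k)<+\infty$ for all $k\ge1$, so (4.1) yields

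$$E(v^*)+\|f^{k+1}-L(v)\|_M^2\le E(v)+\|f^k-L(v)\|_M^2\qquad\text{for all }v\text{ and all }k\ge1. \tag{4.2}$$

Taking $v=v^*$ shows that $\|f^k-f^*\|_M$ is nonincreasing. Since $f^{k+1}=L(v^k)$ has $f^*$ as a cluster point, it follows that $f^k\to f^*$.

Now fix any $v$ and let $k\to\infty$ in (4.2). The two squared norms have the same limit, so $E(v^*)\le E(v)$. By (3.1),

$$\mathcal Q(v^*,f^*)=E(v^*)\le E(v)\le\mathcal Q(v,f)\qquad\text{for all }(v,f).$$

Thus $(v^*,f^*)$ minimizes $\mathcal Q$. In particular, $v^*$ is the unique minimizer of $\mathcal Q(\cdot,\lim_k f^k)$. The bounded sequence $\{v^k\}$ therefore has only one cluster point, and $v^k\to v^*$. □

This completes the proof of the theorem of [22]. The next statement is a supplement to it. It uses the standard fact that the image of $\mathbb R^n_+$ under a linear map is closed [18, Theorem 19.1].

**Corollary 4.1** *Theorem 4.1 remains true without the assumption $\mathrm{Ker}(A)\cap\mathrm{Ker}(D)=\{0\}$.*

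*Proof* The assumption served only to bound $\{v^k\}$. Put $r:=f-z$. For $z\ge0$, substituting $f=z+r$ in (1.2) expresses $\mathcal Q$ as a lower semicontinuous function of $(u,w,r,Az,Dz)$. By Lemma 4.2, this tuple is bounded along a minimizing sequence for $\mathcal Q$, so it converges along a subsequence. The set $\{(Az,Dz):z\ge0\}$ is closed, so the limit has the form $(\bar u,\bar w,\bar r,A\bar z,D\bar z)$ with $\bar z\ge0$. Hence $\mathcal Q$ attains its minimum at $\bar v=(\bar u,\bar z,\bar w)$, $\bar f=\bar z+\bar r$.

It follows that $E(\bar v)\le E(v^k)$, and (4.1) with $v=\bar v$ shows that $\{f^k\}$ is bounded. Lemma 4.2 bounds $u^k$, $w^k$ and $z^k-f^{k+1}$. Thus $\{v^k\}$ is bounded. □

## 5 Comparisons to the Existing Proofs

One can obtain Theorem 4.1 quickly by rescaling the variables, proving that a minimizer exists, and citing a convergence theorem from [1, 5, 9]. The cited theorem then contains the work. Table 1 therefore lists what each route requires when it is written out. All of them need a bound like Lemma 4.2.

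**Table 1** Ingredients of the different proofs

| Route | Estimates | Minimizer needed first | Passage to the limit |
|---|---|---|---|
| Fixed points [22] | Nonexpansiveness of the proximal maps and of the iteration; sufficient decrease | Yes | Summable squared steps; Opial's theorem; identification of fixed points with minimizers |
| Averaged operators [4, 5] | Firm nonexpansiveness of both steps; a composition rule | Yes | Krasnosel'skii–Mann theorem; identification of fixed points with minimizers |
| Proximal gradient [6, Chap. 10] | Proximal inequality; descent lemma; gradient inequality | Yes | Objective values, then iterates |
| Two-block inequality [2, 3, 10] | One inequality per block; an inequality among four points | Yes | Objective values, then iterates |
| Sects. 3 and 4 | One completed square; one proximal inequality | No | Iterates directly, from (4.2) |

The closest competitor is Banert's proof [3], which is written for Hadamard spaces and inexact steps. For a fair comparison, we specialize it to exact steps in a Euclidean space. It still proves the proximal inequality [3, (4)], applies it to both blocks [3, (9), (10)], and joins the results by a quadrilateral inequality [3, (3)]. In our proof, (3.1) makes the proximal inequality itself the final estimate. Banert's proof next takes a minimizer, shows that the distances to it converge, and deduces that the objective values tend to the minimum. Our proof omits this stage entirely.

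**Remark 5.1** The proof in [22] also needs a repair. Lemma 4.1 there asserts that the map $\mathcal T:v^k\mapsto v^{k+1}$ is nonexpansive in the Euclidean norm, and this can fail. Take $A=I$, $c=0$ and $v_s:=(s\mathbf e,0,0)$ with $s>0$. Since $D\mathbf e=0$, we have $L(v_s)=\theta s\mathbf e$, where $\theta:=\beta_1/(\beta_1+\beta_3)$. By Remark 3.1, as $s\to\infty$,

$$\mathcal T(v_s)=\Big(\big(\theta s-\tfrac{\alpha}{2\beta_1}\big)\mathbf e+o(1),\ \theta s\mathbf e,\ 0\Big),\qquad\text{so}\qquad\frac{\|\mathcal T(v_{s+1})-\mathcal T(v_s)\|}{\|v_{s+1}-v_s\|}\to\sqrt2\,\theta .$$

For the initial values $\beta_1=0.4$ and $\beta_3=0.001$ used in [22], this limit exceeds $1.4$. That argument should be carried out in the weighted norm $(\beta_1\|u\|^2+\beta_2\|w\|^2+\beta_3\|z\|^2)^{1/2}$. The issue does not arise in Sect. 4, where no Lipschitz bound on $\mathcal T$ is needed.

## 6 Concluding Remarks

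We have derived the convergence theorem of Zhang, Ng and Bai from identity (3.1), one comparison along a line segment, and the Bolzano–Weierstrass theorem. The proof allows zero counts and arbitrary starting points, and it yields the existence of a minimizer along the way. Corollary 4.1 shows that the null space condition can be dropped. As in [22], the results concern exact steps and fixed penalty parameters, and the limit minimizes the penalized objective (1.2), which approximates (1.1).
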